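\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\begin{document}

\title{Rounds of cost evaluations for transport\\ with concave costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal matching of $N$ unit demands with $N$ unit supplies in $\mathbf R$. The cost is an unknown concave non-decreasing function of the distance, evaluated in parallel rounds, and only evaluations are counted. For every fixed $r$, the worst-case number of evaluations needed by a deterministic algorithm with $r$ rounds is $\Theta(N^{1+2/(r(r+1))})$. With a budget of $N(\log N)^a$ evaluations, where $a>1$ is fixed, the optimal number of rounds is $\Theta(\sqrt{\log N/\log\log N})$ for deterministic algorithms and $\Theta(\log\log N)$ for randomized ones. The lower bounds come from nested chains in which the indicators of one level decide which value of the cost matters at the next level.
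\end{abstract}

\section{Introduction}

On the line, transport with a convex cost is solved by sorting, without evaluating the cost at all. With a concave cost the optimal plan depends on the cost function \cite{McCann}. Extending \cite{Aggarwal}, Delon, Salomon and Sobolevski \cite{DSS1,DSS2} compute it for $N$ unit demands and $N$ unit supplies by means of local matching indicators. They measure their algorithm by its number of cost evaluations, which is of order $N^2$ in the worst case, and they point out that locality allows massive parallelization. This note determines how far few evaluations and few parallel rounds can be combined.

Buss and Yianilos \cite{BY} give a sequential algorithm that takes time $O(N\log N)$, and linear time under a further assumption on the cost. He \cite{He} solves the related problem of Euclidean matching on a convex polygon in time $O(\log^2N)$ with $O(N)$ processors. For the row minima of one totally monotone matrix, optimal parallel algorithms are given in \cite{RV} (randomized) and \cite{Ding} (deterministic). For the transport problem we know of no earlier superlinear lower bound, and of no algorithm with nearly linearly many evaluations in $o(\log N)$ rounds.

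We show that the best deterministic algorithm with $r$ rounds makes $N^{1+2/(r(r+1))}$ evaluations, up to a factor $O(r^2)$, provided $N\ge C^{r^2}$ for an absolute constant $C$ (Theorems~\ref{th:low} and~\ref{th:up}). The exponents for $r=1,2,3,4$ are $2$, $4/3$, $7/6$ and $11/10$. In particular, no deterministic algorithm is nearly linear with a bounded number of rounds. Randomization does not remove this obstacle, but it reduces the number of rounds exponentially (Corollary~\ref{cor:rounds}).

The lower bound rests on a chain in which the indicators of smaller chains select one entry of a table of costs. That entry gives the indicator of the whole chain, so the construction can be iterated. With $L$ evaluations per point, an algorithm can prepare in $t$ rounds for about $L^t$ possible selections. Level $t$ therefore uses about $L^t$ chains of level $t-1$, and $N\approx L^{1+2+\dots+r}$.

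Several ingredients have precedents. Counting rounds goes back to Valiant \cite{Valiant}, and the exponent of our randomized lower bound is familiar from merging in rounds \cite{HH}. The adversary for one table shrinks an interval and freezes the thresholds that were tested in it, as in \cite[Prop.~3.2]{Ding}. Chains whose gaps encode prescribed partial sums appear in \cite{Buklei}. Lemma~\ref{lem:local} is akin to the preservation of hidden arcs in \cite{DSS3}. Our algorithms use the interpolation step of \cite{SMAWK}, a convex hull argument similar to that of \cite{BEH}, and the sampling test of \cite{RV}.

\section{Setting of the problem}

Let $P$ and $Q$ be disjoint sets of $N$ real numbers. Their elements, demands and supplies, are the two \emph{types} of points. We write $c(u,v)=g(|u-v|)$, where $g:(0,\infty)\to\mathbf R$ is concave and non-decreasing. A \emph{plan} is a perfect matching between the two types. It is \emph{optimal} if its total cost is minimal.

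An algorithm knows the points but not $g$. In one \emph{round} it chooses finitely many positive numbers, depending on the earlier answers, and receives the values of $g$ at these numbers. It must finally output an optimal plan of $P\cup Q$. All other computation is free. We denote by $E_r(N)$ the least total number of evaluations, in the worst case over $P$, $Q$ and $g$, of a deterministic algorithm with at most $r$ rounds. All constants, including those in $O(\cdot)$, are absolute unless stated otherwise.

\section{Chains and potentials}

A \emph{chain} is a finite set of points whose types alternate. It is \emph{even} if it has an even number of points. When $g$ is strictly concave, the non-crossing rule splits $P\cup Q$ into even chains, independent of $g$, such that every optimal plan matches each chain within itself \cite{Aggarwal,McCann,DSS1}. If $G$ is an even chain with first point $f$ and last point $f'$, we put $G^\circ=G\setminus\{f,f'\}$ and call $\ell(G)=f'-f$ its \emph{length}.

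A \emph{potential} on a chain is a function $\rho$ such that $\rho(u)+\rho(v)\le c(u,v)$ whenever $u$ and $v$ have opposite types. Such a pair is \emph{tight} if equality holds. Summing the inequalities gives the usual duality statement:
\begin{quote}
if a subset has a plan made of tight pairs, then its optimal plans are exactly its plans made of tight pairs.
\end{quote}
We call these plans \emph{tight}. A \emph{shift} of $\rho$ adds a constant on one type and subtracts it on the other. It preserves potentials and tight pairs.

\section{Chains with a prescribed indicator}\label{sec:gadgets}

\begin{defn}\label{def:ind}
An even chain $G$ with ends $f<f'$ \emph{has indicator} $z\ge0$ if it carries a potential $\rho$ such that
\begin{enumerate}
\item $\rho(f)+\rho(f')=c(f,f')-z$;
\item both $G$ and $G^\circ$ have tight plans;
\item on each type, $\rho$ attains its maximum at the end of that type.
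\end{enumerate}
\end{defn}

Then $z=c(f,f')+W(G^\circ)-W(G)$, where $W$ denotes the optimal cost. When the optimal plans of $G$ and $G^\circ$ match consecutive points, this is the local matching indicator of \cite{DSS1}.

We construct chains with integer gaps, called \emph{gadgets}, together with a piecewise linear function $g$ that depends on parameters. The function is prolonged from left to right. At each stage there are an integer $H\ge1$ and a number $s>0$ such that, for all values of the parameters, $g$ is concave on $[0,H]$, its slopes are at least $s$, and $g(H)$ has the same value. We start with $g(x)=x$ and $H=s=1$. We may increase $H$ at any time by prolonging $g$ with slope $s$.

Each gadget comes with a number $\eta>0$, and its indicator can be set anywhere in $[0,\eta]$. It owns certain nodes of $g$, called \emph{cells}, where the value of $g$ depends only on its own parameters. At all other nodes $g$ is fixed. An evaluation of $g$ can thus be simulated by reading at most two cells. Reading a cell is called a \emph{probe}.

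\medskip\noindent\textbf{Level 0.}
Take four points with gaps $6H,2H,6H$, and put $\eta=sH/4$. For a parameter $z\in[0,\eta]$, prolong $g$ with the slopes
\[
\frac s2+\frac zH\ \text{ on }[H,2H],\qquad
\frac s4-\frac z{4H}\ \text{ on }[2H,6H],\qquad
\frac s8\ \text{ on }[6H,14H].
\]
These slopes decrease, the only cell is $2H$, and $2g(6H)-g(2H)=g(14H)-z$. The potential that makes the three gaps tight shows that the chain has indicator $z$. The new pair $(H,s)$ is $(14H,s/8)$.

\medskip\noindent\textbf{Combs.}
A \emph{tooth} is a gadget $G$ with ends $f<f'$, followed by the point $f''=f'+\ell(G)$. The points $f$ and $f''$ have the same type and are its \emph{joints}. A \emph{comb} is a row of teeth, in which the last joint of each tooth is the first joint of the next.

\begin{lemma}\label{lem:comb}
Consider a comb of length at most $H$, with joints $q_0<\dots<q_m$. Suppose that its gadgets have indicators $z_1,\dots,z_m$ whose sum is at most $s$. Then the comb carries a potential $\rho$ such that
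\begin{enumerate}
\item $\rho(q_j)-\rho(q_{j-1})=z_j$;
\item $\rho(u)\le\rho(q_j)$ for every $u\in[q_j,q_{j+1})$ of the type of the joints;
\item the comb minus any one joint has a tight plan.
\end{enumerate}
\end{lemma}

\begin{proof}
On one tooth, extend the potential of $G$ so that $(f',f'')$ is tight. This gives a potential, by condition~3 of Definition~\ref{def:ind} and the monotonicity of $g$. Since $c(f',f'')=c(f,f')$, we get $\rho(f'')=\rho(f)+z$. The tooth minus $f''$ is $G$, and the tooth minus $f$ is $G^\circ\cup\{f',f''\}$. Both have tight plans.

Shift the potentials of the teeth so that they agree at the joints. The three properties then hold. It remains to check the inequality for a point $v\in(q_{j-1},q_j)$ not of the type of the joints, and a point $u\notin[q_{j-1},q_j]$ of that type. If $u<q_{j-1}$, then $\rho(u)\le\rho(q_{j-1})$ and $c(u,v)\ge c(q_{j-1},v)$. If $u>q_j$, then $\rho(u)\le\rho(q_j)+s$ and $c(u,v)\ge c(q_j,v)+s$.
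\end{proof}

\noindent\textbf{Assembly.}
Build $m$ \emph{column gadgets}, one after another, and form a comb with joints $q_0<\dots<q_m$. Increase $H$ beyond its length. Next build $b$ \emph{row gadgets} and form the mirror image of a comb, with joints $p_0>\dots>p_b$. Every gadget is longer than the value of $H$ from which it was built, so $p_{i-1}-p_i>q_m-q_0$.

Increase $H$ beyond the lengths of both combs, and keep the notation $(H,s)$ for this stage. Prolong $g$ with slope $s$ up to $2H$. Place the combs so that $q_0-p_0=2H$, with $p_0$ and $q_0$ of opposite types. Their union is the new gadget $G$.

The distances $d_{ij}=q_j-p_i$ increase with $(i,j)$ in lexicographic order, from $2H$ to $\ell(G)\le4H$. They are the new cells, and they form the \emph{table} of $G$. Let $\eta_*$ be the smallest $\eta$ among the row and column gadgets, and put
\[
\kappa=\frac{\min(s,\eta_*)}{8H},\qquad \varepsilon=\frac1{6H}.
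\]
We interpolate $g$ linearly between the values
\begin{equation}\label{eq:table}
g(d_{ij})=g(2H)+2\kappa(d_{ij}-2H)+\kappa(h_{ij}-h_{00}),
\qquad h_{ij}=-(1+\xi_{ij})\,\varepsilon^{k_{ij}}.
\end{equation}
Here $\xi_{ij}\in[0,1]$, and the $k_{ij}$ are non-negative integers that increase strictly in lexicographic order. The numbers $h_{00}$ and $h_{bm}$ will never depend on the parameters.

After a cell with exponent $k$, the slope of the interpolant of $h$ lies between $(1-2\varepsilon)\varepsilon^k/(2H)$ and $2\varepsilon^k$. The lower bound is at least $2\varepsilon^{k+1}$, so these slopes decrease. The new slopes of $g$ lie in $[2\kappa,4\kappa]$, and $4\kappa\le s$. Hence $g$ is concave, and the next pair $(H,s)$ is $(\ell(G),2\kappa)$.

\begin{lemma}\label{lem:assembly}
Let $\mu_0,\dots,\mu_b,\lambda_0,\dots,\lambda_m\in[0,2]$, and put $T_{ij}=h_{ij}+\mu_i+\lambda_j$. Give row gadget $i$ and column gadget $j$ the respective indicators
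\begin{equation}\label{eq:children}
2\kappa(p_{i-1}-p_i)+\kappa(\mu_{i-1}-\mu_i),\qquad
2\kappa(q_j-q_{j-1})+\kappa(\lambda_{j-1}-\lambda_j).
\end{equation}
These numbers lie in $[0,\eta_*]$, and $G$ has indicator $\kappa\,(T_{bm}-\min_{i,j}T_{ij})$.
\end{lemma}

\begin{proof}
The numbers \eqref{eq:children} are non-negative, and their sum over either comb is at most $4\kappa H=\min(s,\eta_*)/2$. So Lemma~\ref{lem:comb} applies to both combs. Put $\alpha_i=\rho(p_i)-\rho(p_0)$ and $\beta_j=\rho(q_j)-\rho(q_0)$. By \eqref{eq:table} and \eqref{eq:children},
\[
c(p_i,q_j)-\alpha_i-\beta_j=\text{constant}+\kappa T_{ij}.
\]
Let $M$ be the minimum of the left side. Then $M\ge g(2H)-s\ge g(H)$. Shift one of the two potentials so that $\rho(p_0)+\rho(q_0)=M$. The potential inequality now holds for all pairs $(p_i,q_j)$. By property~2 of Lemma~\ref{lem:comb}, it holds for all pairs of points taken from the two combs that have the types of their joints.

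Now let $u$ and $v$ be points of the row comb and of the column comb that do not have the types of their joints. We have
\[
\rho(u)\le g(H)-\rho(p_0)\le\rho(q_0),\qquad
\rho(v)\le g(H)-\rho(q_0)\le\rho(p_0).
\]
Thus $\rho(u)+\rho(v)\le2g(H)-M\le c(u,v)$, and $\rho$ is a potential on $G$. Together with Lemma~\ref{lem:comb}, the same bounds give condition~3 of Definition~\ref{def:ind}.

For condition~2, use property~3 of both combs. Removing $p_b$ and $q_m$ gives a tight plan of $G^\circ$. Removing a pair $(p_i,q_j)$ that attains $M$, and matching this pair, gives a tight plan of $G$. Finally $c(p_b,q_m)-\rho(p_b)-\rho(q_m)=\kappa(T_{bm}-\min T)$.
\end{proof}

The next lemma makes the indicator visible in the optimal plan.

\begin{lemma}\label{lem:close}
A gadget with at most $2N-2$ points can be completed to an instance with $N$ demands and $N$ supplies, without new cells, so that no plan is optimal both when the gadget has indicator $0$ and when it has indicator $\eta$.
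\end{lemma}

\begin{proof}
Write $\ell$ for the length of the gadget. Prolong $g$ on $[\ell,\infty)$ with a fixed slope $s'\le\min(s,\eta/(4\ell))$, $s'>0$. Form the tooth, with joints $f$ and $f''$, and add the point $y=f-\ell$ of the other type. Extend the potential of the tooth by letting $\rho(y)$ be the minimum of $c(y,u)-\rho(u)$ over the points $u$ of the type of $f$.

We have $0<c(y,f'')-c(y,f)\le\eta/2$. Hence the unique minimizer is $f$ when the indicator is $0$, and $f''$ when it is $\eta$. In both cases there is a tight plan. So all optimal plans match $y$ with $f$ in the first case, and with $f''$ in the second.

To reach $2N$ points, add demand--supply pairs at distance $1$, far from each other and from the rest. Since $s'>0$, the distances can be chosen so large that every optimal plan matches these pairs, for all values of the parameters.
\end{proof}

\section{Lower bounds}

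\begin{thm}\label{th:low}
There is a constant $C$ such that, for all $r\ge1$ and $N\ge C^{r^2}$,
\[
E_r(N)\ge\frac{1}{Cr^2}\,N^{1+\frac{2}{r(r+1)}}.
\]
\end{thm}

Before the proof we specify the gadgets and establish two lemmas. Fix integers $L\ge2$, $n_t\ge2$ and $w_t\ge1$. A gadget of level $t\ge1$ is assembled from $m=n_t+L^t$ column gadgets of level $t-1$ and $b=n_tw_t-1$ row gadgets of level $0$.

Each row $i\in\{0,\dots,b\}$ of the table has a parameter $\theta_i\in\{0,\dots,m-1\}$, its \emph{threshold}. The cell $(i,j)$ is \emph{low} if $j\le\theta_i$, and \emph{high} otherwise. We take
\[
k_{ij}=\begin{cases}2i(m+1)+j&\text{for a low cell},\\(2i+1)(m+1)+j&\text{for a high cell},\end{cases}
\qquad\mu_i=\varepsilon^{(2i+1)(m+1)},\qquad\eta=\kappa\varepsilon^{2(b+1)(m+1)},
\]
and $\xi_{ij}=0$ in columns $0$ and $m$. The row gadgets are given the indicators \eqref{eq:children} once and for all. The \emph{default} indicators of the column gadgets are those given by \eqref{eq:children} for $\lambda_0=\dots=\lambda_{m-1}=2$ and $\lambda_m=0$.

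\begin{lemma}\label{lem:select}
Fix the thresholds and $1\le j<j'<m$. Suppose that some row has a threshold at least $j$, and let $i$ be the first such row. Suppose that $\xi$ vanishes outside the cell $(i,j)$ and that the column gadgets other than $j$ and $j'$ have their default indicators. Then there are indicators for these two, independent of $\xi_{ij}$, for which $G$ has indicator $\kappa\,\xi_{ij}\varepsilon^{k_{ij}}$. In particular, all values in $[0,\eta]$ are obtained by varying $\xi_{ij}$.
\end{lemma}

\begin{proof}
Put $\bar h_{xy}=\mu_x-\varepsilon^{k_{xy}}$. This number lies in $[0,1]$ at a high cell, and in $[-1,-(1-\varepsilon)\varepsilon^{k_{xy}}]$ at a low cell. For $j\le y<j'$, replace $\lambda_y$ by $\bar h_{bm}-\bar h_{ij}\in[0,2]$. In \eqref{eq:children} this changes only the column gadgets $j$ and $j'$.

We claim that for $\xi_{ij}=0$ the minimum of $T$ is $T_{ij}=T_{bm}=\bar h_{bm}$. In column $m$ we have $T_{xm}=(1-\varepsilon^m)\mu_x\ge T_{bm}$. In a column with $\lambda_y=2$ we have $T_{xy}\ge1\ge T_{bm}$. For $j\le y<j'$ we need $\bar h_{xy}\ge\bar h_{ij}$. If $x<i$, the cell $(x,y)$ is high while $(i,j)$ is low. If $x=i$, we have $k_{xy}\ge k_{ij}$. If $x>i$, we have $\bar h_{xy}\ge-\varepsilon^{k_{ij}+1}\ge\bar h_{ij}$. This proves the claim.

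Increasing $\xi_{ij}$ lowers $T_{ij}$ by $\xi_{ij}\varepsilon^{k_{ij}}$ and changes no other entry. We conclude by Lemma~\ref{lem:assembly}.
\end{proof}

Put $B_0=\infty$ and
\[
B_t=(n_t-1)\Big(\frac1{Lw_t}+\frac1{B_{t-1}}\Big)^{-1}.
\]
From now on, the cells and parameters of a gadget include those of the gadgets inside it.

\begin{lemma}\label{lem:adv}
For a gadget of level $t$, an adversary can answer $t$ rounds of probes in such a way that the following holds. If fewer than $B_t$ probes are made in all, then every $z\in[0,\eta]$ is the indicator of the gadget for some parameters consistent with the answers.
\end{lemma}

\begin{proof}
For $t=0$ there is no round and nothing to prove. Let $t\ge1$, and let $B<B_t$ be the total number of probes.

\emph{Column gadgets.} In rounds $1,\dots,t-1$, each of them follows its own strategy. If a round would bring the number of probes in it to $B_{t-1}$ or more, we declare it \emph{lost}. Before answering, we then fix its parameters so that it has its default indicator. The induction hypothesis allows this, with the remaining rounds taken empty. At most $B/B_{t-1}$ column gadgets are lost.

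\emph{The table.} Give row $i$ the \emph{address} $a(i)=1+\lfloor i/w_t\rfloor$. Each address in $\{1,\dots,n_t\}$ belongs to $w_t$ consecutive rows. The \emph{offset} of the cell $(i,j)$ is $j-a(i)$. Let $\Delta_0=\{0,\dots,L^t-1\}$.

In round $\tau\le t$, cut $\Delta_{\tau-1}$ into $L$ equal intervals. Let $\Delta_\tau$ be one that contains the offsets of at most a fraction $1/L$ of the table probes of this round. A row that is not yet lost becomes \emph{lost} if one of its cells with offset in $\Delta_\tau$ is probed. It then receives the threshold
\[
\theta_i=a(i)+\min\Delta_{\tau-1}-1,
\]
which governs its answers from this round on. In the other rows we answer ``low'' for offsets below $\Delta_\tau$ and ``high'' for offsets above $\Delta_\tau$. All answers use $\xi=0$. At most $B/L$ rows are lost.

Once the probes of round $t$ are known, $\Delta_t$ is a single number $\delta$. Each row that is not lost receives the threshold $\theta_i=a(i)+\delta$. The cell $(i,\theta_i)$ of such a row is never probed. Since the intervals are nested, all thresholds agree with the answers. They all lie in $\{0,\dots,m-1\}$, and lost rows satisfy $\theta_i<a(i)+\delta$.

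\emph{The last round.} Call an address $a$ \emph{good} if one of its rows is not lost and column gadget $a+\delta$ is not lost. The number of other addresses is at most $B/(Lw_t)+B/B_{t-1}<n_t-1$. So there are two good addresses $a<a'$. Put $j=a+\delta$ and $j'=a'+\delta$. The first row $i$ with $\theta_i\ge j$ is the first row of address $a$ that is not lost, and the cell $(i,j)$ is never probed.

Before answering round $t$, use the induction hypothesis to give all column gadgets that are not lost the indicators required by Lemma~\ref{lem:select}. The parameter $\xi_{ij}$ remains free, and that lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
The number of points of a gadget of level $t$ satisfies $\nu_0=4$ and
\[
\nu_t=(n_t+L^t)\nu_{t-1}+4n_tw_t-2.
\]
Take $w_t=\lceil\nu_{t-1}/r\rceil$ and $n_t\ge rL^t$. Then $\nu_1\le24n_1$ and $\nu_1/B_1\le48/L$. For $t\ge2$ we have $\nu_{t-1}\ge4r$, so $\nu_t\le(1+6/r)\,n_t\nu_{t-1}$. Since $n_t-1\ge r$, it follows that
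\[
\frac{\nu_t}{B_t}\le\Big(1+\frac6r\Big)\Big(1+\frac1r\Big)\Big(\frac rL+\frac{\nu_{t-1}}{B_{t-1}}\Big).
\]
Therefore
\begin{equation}\label{eq:ratio}
B_r\ge\frac{L\,\nu_r}{e^7(48+r^2)}.
\end{equation}

Let $L$ be the largest integer such that $24e^6r^rL^{r(r+1)/2}\le N$. If $N\ge C^{r^2}$ with $C$ large enough, then $L\ge2$, and $L$ is at least an absolute constant times $N^{2/(r(r+1))}$. The choice $n_t=rL^t$ for all $t$ gives $\nu_r\le N$. Now increase $n_r$ as far as the condition $\nu_r\le2N-2$ permits. One step at most doubles $\nu_r$, so we end with $\nu_r\ge N$.

Complete this gadget by Lemma~\ref{lem:close}. An algorithm with $r$ rounds and fewer than $B_r/2$ evaluations makes fewer than $B_r$ probes. By Lemma~\ref{lem:adv}, it receives the same answers on two instances with indicators $0$ and $\eta$, so it fails on one of them. The theorem follows from \eqref{eq:ratio}.
\end{proof}

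The same assembly gives a bound for randomized algorithms.

\begin{thm}\label{th:rlow}
Let $r,K\ge1$ be integers and $N\ge3\cdot40^rK^{2^r-1}$. A randomized algorithm with $r$ rounds that is correct with probability at least $2/3$ on every instance makes, on some instance, at least $K^{2^r}$ evaluations in expectation. For fixed $r$ this is of order $N^{1+1/(2^r-1)}$ when $K$ is maximal.
\end{thm}

\begin{proof}
\emph{The gadgets.} Put $n_t=8K^{2^{t-1}}$. A gadget of level $t$ now has $b=m=2n_t$, and all its row and column gadgets have level $t-1$. We take $k_{ij}=i(m+1)+j$ and $\eta=\kappa\varepsilon^{(b+1)(m+1)}$. By default $\mu_b=\lambda_m=0$, and all other $\mu_x,\lambda_y$ equal $2$. The number of points satisfies $\nu_t=4n_t\nu_{t-1}+2$, so $\nu_r\le4\cdot40^rK^{2^r-1}\le2N-2$.

Every gadget of positive level draws, uniformly and independently, one of the $n_t^2$ pairs $(i,j)$ of odd indices. This cell is its \emph{key}, and $\xi$ vanishes elsewhere in its table. The key of a gadget of level $0$ is its only cell. Writing $h^0_{xy}=-\varepsilon^{k_{xy}}$, we replace $\mu_i$ and $\lambda_j$ by
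\[
\mu_i=h^0_{bm}-h^0_{im},\qquad\lambda_j=h^0_{im}-h^0_{ij}.
\]
This changes the indicators \eqref{eq:children} of row gadgets $i,i+1$ and column gadgets $j,j+1$ only. We say that $(i,j)$ \emph{marks} these four.

For $\xi_{ij}=0$ we have $T_{ij}=T_{im}=T_{bm}<0$ and
\[
T_{bj}-T_{bm}=(\varepsilon^{i(m+1)}-\varepsilon^{b(m+1)})(\varepsilon^j-\varepsilon^m)\ge0.
\]
All other entries of $T$ are at least $1$. By Lemma~\ref{lem:assembly} the indicator is $\kappa\xi_{ij}\varepsilon^{k_{ij}}$. We have thus defined a random gadget with any prescribed indicator $z\in[0,\eta]$, in which only the value at the key depends on $z$.

\emph{Finding the key.} Consider a randomized algorithm with $t$ rounds that probes a random gadget of level $t$. List its probes round after round. Let $X$ count them up to and including the first probe of the key, or all of them if there is none. We prove by induction that
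\begin{equation}\label{eq:hit}
\Pr(\text{the key is probed})\le\mathbf E X/n_{t+1}.
\end{equation}
This is trivial for $t=0$. Let $t\ge1$ and $n=n_t$.

The \emph{reference input} has $\xi=0$ in the table and gives all row and column gadgets their default indicators. It is independent of $(i,j)$. The true input differs from it only at the cell $(i,j)$ and at the keys of the four marked gadgets. Run the algorithm on the reference input. Say that a probe \emph{exposes} a pair of odd indices if it reads that cell, or if it occurs before round $t$ and reads the key of a gadget marked by that pair. The true run makes the same probes as the reference run, up to and including the first one that exposes the true pair.

Stop the reference run as soon as at least half of the pairs are exposed. Let $Y$ be the number of probes and $F$ the number of exposed pairs in the stopped run. The true run can probe the key only if the complete reference run exposes the true pair. Hence
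\[
\Pr(\text{the key is probed})\le2\,\mathbf EF/n^2.
\]

Fix a row or column gadget $G'$. Simulate the first $t-1$ rounds of the stopped run, drawing all other gadgets privately and applying the stopping rule as if the key of $G'$ had not been probed. This is an algorithm with $t-1$ rounds for $G'$, and it agrees with the stopped run up to the first probe of that key. By induction, the probability of such a probe is at most $1/n$ times the expected number of probes of the stopped run in $G'$. Each gadget is marked by $n$ pairs. Summing over $G'$ and adding the table probes gives $\mathbf EF\le2\,\mathbf EY$.

Finally, just before any probe of the stopped run, fewer than half of the pairs are exposed. With conditional probability at least $1/2$, that probe is therefore counted in $X$. So $\mathbf EY\le2\,\mathbf EX$. Since $8/n_t^2=1/n_{t+1}$, we obtain \eqref{eq:hit}.

\emph{Conclusion.} Complete the gadget of level $r$ by Lemma~\ref{lem:close}. The runs for $z=0$ and $z=\eta$ coincide unless the key is probed. So the key is probed with probability at least $1/3$, and \eqref{eq:hit} gives $\mathbf EX\ge\frac83K^{2^r}$. The number of evaluations is at least $X/2$.
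\end{proof}

\section{An algorithm with few rounds}

\begin{thm}\label{th:up}
For all $r\ge1$ and $N\ge2$, we have $E_r(N)=O\big(r^2N^{1+\frac2{r(r+1)}}\big)$.
\end{thm}

We may assume that $g$ is strictly concave, hence strictly increasing. Indeed, the algorithms below branch only on the signs of finitely many linear forms in the evaluated costs. They can therefore be run on $g(x)+\epsilon\sqrt x$ with $\epsilon>0$ infinitesimal, and a plan that is optimal for all small $\epsilon$ is optimal for $g$. We may also treat the chains separately and in parallel. Strict concavity is used in the form
\begin{equation}\label{eq:monge}
\text{for }u<u',\quad y\mapsto c(u,y)-c(u',y)\ \text{ is strictly decreasing on }(u',\infty).
\end{equation}

The \emph{left potential} of a chain $A$ vanishes at its first point and is then defined by
\[
\rho_A(v)=\min\{c(u,v)-\rho_A(u):\ u\in A,\ u<v,\ u\text{ of the type opposite to }v\}.
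\]
For a real number $y>\max A$, a point $u\in A$ is \emph{best in $A$ for $y$} if it minimizes $c(u,y)-\rho_A(u)$ among the points of $A$ of its type. The right potential, and the best points for $y<\min A$, are defined by reflection. Each statement below also holds after reflection.

\begin{lemma}\label{lem:spine}
\begin{enumerate}
\item If $u<v$ is a tight pair for $\rho_A$, then no point strictly between $u$ and $v$ is best in $A$ for any $y>\max A$. Tight pairs do not cross.
\item If $A$ is even, the optimal plans of $A$ and $A^\circ$ are tight for $\rho_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u<x<v$. If $x$ has the type of $v$, then $\rho_A(x)\le c(u,x)-\rho_A(u)<\rho_A(v)$ and $c(x,y)>c(v,y)$. If $x$ has the type of $u$, then \eqref{eq:monge} gives
\[
\rho_A(x)-\rho_A(u)\le c(x,v)-c(u,v)<c(x,y)-c(u,y).
\]
So $x$ is not best. Applying this to the part of $A$ to the left of a point $y\in A$ shows that no pair $(x,y)$ with $y>v$ is tight.

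For the second claim, give each point except the first a \emph{parent}, which forms a tight pair with it and lies to its left. Let $J$ be an even interval of $A$ whose parents all lie in $J$ or at the predecessor of $J$. The parent $u$ of its last point $v$ lies in $J$, because the predecessor has the type of $v$. Match $u$ with $v$. The two remaining intervals are even and have the same property as $J$, since tight pairs do not cross. By induction $J$ has a tight plan. Apply this to $A$ and $A^\circ$, and use duality.
\end{proof}

For an even chain $A$, the union of an optimal plan of $A$ and an optimal plan of $A^\circ$ contains a path between the two ends of $A$. We call it a \emph{spine} of $A$. Its edges are tight for both the left and the right potential. On the spine these potentials therefore agree up to a shift, and the costs of the edges determine them. Every point off the spine lies strictly between the ends of some edge. Hence \emph{all best points lie on the spine}.

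The next lemma lets us work inside small intervals before their surroundings are known.

\begin{lemma}\label{lem:local}
Let $A$ be an interval of a chain $I$, and let $y>\max I$. If $u\in A$ is best in $I$ for $y$, then $u$ is best in $A$ for $y$.
\end{lemma}

\begin{proof}
Deleting the points of $I$ to the right of $A$, we may assume that $A$ and $I$ have the same last point. Let $\psi$ be the shift of $\rho_A$ that agrees with $\rho_I$ at that point. It suffices to prove, for every $y>\max I$, that
\begin{itemize}
\item[(a)] on each type, $\min_I\,(c(\cdot,y)-\rho_I)\le\min_A\,(c(\cdot,y)-\psi)$;
\item[(b)] $\psi(u)=\rho_I(u)$ whenever $u\in A$ is best in $I$ for $y$.
\end{itemize}
Both are clear when $A$ is a single point. Append a new last point $v$ to $A$ and $I$, and extend $\psi$ and $\rho_I$ by the recursion. By (a), $\psi(v)\ge\rho_I(v)$. Let $x$ be a parent of $v$ in $I$.

If $x\in A$, then (b) gives $\psi(v)\le c(x,v)-\rho_I(x)=\rho_I(v)$. No new shift is needed, and (a) and (b) persist.

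If $x<\min A$, then no point of $A$ other than $v$ is best any more, by Lemma~\ref{lem:spine}. So (b) holds for the new shift $\psi'$. On the type of $v$ we have $\psi'\le\psi$ and $\psi'(v)=\rho_I(v)$, so (a) persists there. For $u\in A$ of the type of $x$, we have
\[
\psi'(u)\le c(u,v)-\rho_I(v)=c(u,v)-c(x,v)+\rho_I(x).
\]
With \eqref{eq:monge} this gives $c(u,y)-\psi'(u)>c(x,y)-\rho_I(x)$, which is (a).
\end{proof}

Let $A$ lie to the left of $B$, both being even chains with known spines. Call a pair $(u,v)\in A\times B$ of opposite types \emph{antipodal} if, for some real $s$,
\begin{itemize}
\item $u$ is the unique maximizer of $\rho_A(x)+sx$ among the spine points of $A$ of its type, and
\item $v$ is the unique maximizer of $\rho_B(x)-sx$ among the spine points of $B$ of its type.
\end{itemize}
These pairs can be listed from the costs along the spines, with no further evaluation.

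\begin{lemma}\label{lem:pairs}
\begin{enumerate}
\item If $\max A<y<y'$, and $u,u'$ have the same type and are best in $A$ for $y,y'$ respectively, then $u'\le u$.
\item If $U\subset A$ and $V\subset B$, then $U\times V$ contains at most $|U|+|V|$ antipodal pairs.
\item Suppose that $A$ and $B$ are intervals of an even chain $I$, and that $(u,v)\in A\times B$ belongs to an optimal plan of $I$ or $I^\circ$. Then $u$ is best in $A$ for $v$, $v$ is best in $B$ for $u$, and $(u,v)$ is antipodal.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:monge}. For the second, fix the types. As $s$ increases, $u$ moves only to the right and $v$ only to the left.

For the third, $(u,v)$ is tight for $\rho_I$ by Lemma~\ref{lem:spine}. Thus $u$ is best for $v$ in the part of $I$ to the left of $v$, and so in $A$ by Lemma~\ref{lem:local}. Let $s$ be a supergradient of $g$ at $v-u$. For $x\in A\setminus\{u\}$ of the type of $u$,
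\[
\rho_A(x)-\rho_A(u)\le c(x,v)-c(u,v)<s(u-x).
\]
The statements about $v$ follow by reflection, with the same $s$.
\end{proof}

\noindent\textbf{Blocks and windows.}
Put $K=\lceil N^{2/(r(r+1))}\rceil$, $b_0=2$ and $b_t=K^tb_{t-1}$, so that $b_r\ge2N$. Cut the chain into \emph{$t$-blocks} of $b_t$ consecutive points. For $0\le\tau\le t$, cut each $t$-block into \emph{$(t,\tau)$-pieces} of $b_t/K^\tau$ consecutive points. The last block or piece may be shorter. For $\tau<t$, every $(t,\tau)$-piece is a union of $\tau$-blocks.

After round $\tau$ we shall know, for every $\tau$-block $A$,
\begin{itemize}
\item[(i)] a spine of $A$ and, if $\tau\ge1$, the costs of its edges;
\item[(ii)] for each $t$ with $\tau<t\le r$, all best points of $A$ for each end $y\notin A$ of a $(t,\tau)$-piece of the $t$-block that contains $A$.
\end{itemize}
For $\tau=0$ this needs no evaluation, because $A$ has one point of each type. For the same reason the antipodal pairs of two $0$-blocks are known.

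Let $\Pi$ be one of the pieces in (ii). We define its \emph{window} $U(A,\Pi)$ separately for each type. If $\Pi$ lies to the right of $A$, take the spine points from the leftmost best point for $\max\Pi$ to the rightmost best point for $\min\Pi$. If $\Pi$ contains $A$ and $\max\Pi\notin A$, take the spine points from the leftmost best point for $\max\Pi$ to the right end of $A$. Add the points given by the reflected rules.

By Lemma~\ref{lem:pairs}(1), the window contains all best points of $A$ for every $y\in\Pi\setminus A$. Moreover, on a given side and for a given type, the windows are ordered intervals of spine points that overlap only at their ends. There are at most $K^\tau\le b_\tau$ pieces, so for each $t$
\begin{equation}\label{eq:windows}
\sum_\Pi|U(A,\Pi)|=O(b_\tau).
\end{equation}

\noindent\textbf{Algorithm.}
For $\tau=0,1,\dots$, as long as the chain is not a single $\tau$-block, perform the following evaluations in round $\tau+1$. In round $1$, also evaluate the cost of the pair in each $0$-block.
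\begin{enumerate}
\item For all $\tau$-blocks $A$ to the left of $B$ in the same $(\tau+1)$-block, let $\Pi_A$ and $\Pi_B$ be the $(\tau+1,\tau)$-pieces that contain them. Evaluate the antipodal pairs in $U(A,\Pi_B)\times U(B,\Pi_A)$.
\item For each $\tau$-block $A$, each $t$ with $\tau+1<t\le r$ and each $(t,\tau)$-piece $\Pi$ in (ii), evaluate $c(u,y)$ for all $u\in U(A,\Pi)$ and all ends $y\notin A$ of the $(t,\tau+1)$-pieces inside $\Pi$.
\end{enumerate}
Output a plan of least cost among those made of evaluated pairs.

\begin{proof}[Proof of Theorem~\ref{th:up}]
Assume that (i) and (ii) hold up to round $\tau$. Let $I$ be a $(\tau+1)$-block, and let $(u,v)$ belong to an optimal plan of $I$ or $I^\circ$. Either this pair is a $0$-block, or for some $\tau'\le\tau$ its points lie in different $\tau'$-blocks of one $(\tau'+1)$-block. In the second case, Lemma~\ref{lem:pairs}(3) shows that it was evaluated in step~1 of round $\tau'+1$. Optimizing over the evaluated pairs therefore gives optimal plans of $I$ and $I^\circ$, and hence (i) for $I$.

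Let $y\notin I$ be an end of a $(t,\tau+1)$-piece as in (ii). A point $u$ that is best in $I$ for $y$ lies on the spine of $I$. By Lemma~\ref{lem:local} it is also best in its $\tau$-block, so $c(u,y)$ was evaluated in step~2. Minimizing over the spine points of $I$ for which this value is known gives (ii). After at most $r$ rounds the chain is a single block, and the output is optimal.

It remains to count. Suppose that the chain has $2N'$ points. While it is not a single $\tau$-block, it has $O(N'/b_\tau)$ of them. A $(\tau+1,\tau)$-piece contains at most $K$ such blocks. By Lemma~\ref{lem:pairs}(2) and \eqref{eq:windows}, step~1 costs $O(KN')$. A $(t,\tau)$-piece contains at most $2K$ of the ends used in step~2, so that step costs $O(KN')$ for each $t$. Summing over $t$, over the rounds and over the chains gives $O(r^2KN)$.
\end{proof}

Step~2 refines the pieces only by a factor $K$ per round. Random sampling does this much faster.

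\begin{thm}\label{th:rup}
There is a randomized algorithm that is always correct, uses $O(\log\log N)$ rounds, and makes $O(N\log\log N)$ evaluations in expectation.
\end{thm}

\begin{proof}
Use blocks of sizes $b_0=2$ and $b_{\tau+1}=m_\tau b_\tau$, where $m_\tau=\lceil b_\tau^{1/3}\rceil$. There are $O(\log\log N)$ levels. At level $\tau$, the pieces are the $\tau$-blocks themselves. Suppose that we can find, in three rounds and $O(b_\tau)$ expected evaluations, all best points of a $\tau$-block $A$ for the ends of the other $\tau$-blocks in its $(\tau+1)$-block. Then step~1 yields the spines of the $(\tau+1)$-blocks as before, in one more round and with $O(b_\tau)$ evaluations per block. The theorem follows.

To find these best points we use the test of \cite{RV}. Fix a type and the ends $y_1<\dots<y_k$ to the right of $A$, where $k\le2m$ and $m=m_\tau$. For the spine points $u$ of this type, write $F(u,y)=c(u,y)-\rho_A(u)$.

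In the first round, sample one fixed point and each other point independently with probability $1/m$. Evaluate the sampled points at every $y_j$, and let $u_j$ minimize $F(\cdot,y_j)$ over the sample. By \eqref{eq:monge}, $u_1\ge\dots\ge u_k$.

In the second round, for each point $u$ outside the sample, take $j$ with $u_j>u>u_{j+1}$ and evaluate $u$ at $y_j$ and $y_{j+1}$. If $j=0$ or $j=k$, omit the missing terms. Suppose that $F(u,y_j)\ge F(u_j,y_j)$ and $F(u,y_{j+1})\ge F(u_{j+1},y_{j+1})$. Then \eqref{eq:monge} shows that $u$ is not best for any of the other ends, and we discard it.

In the third round, evaluate each remaining point at every $y_j$. Such a point is strictly better than the whole sample for some $y_j$. For each $j$, the expected number of points with this property is at most $m$. The three rounds therefore cost $O(b_\tau+k^2m)=O(b_\tau)$ in expectation, and they reveal all best points.
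\end{proof}

\begin{cor}\label{cor:rounds}
Fix $a>1$ and allow $N(\log N)^a$ evaluations. As $N\to\infty$, the least possible number of rounds is $\Theta(\sqrt{\log N/\log\log N})$ for deterministic algorithms. It is $\Theta(\log\log N)$ for randomized algorithms with error probability at most $1/3$, the evaluations being counted in expectation. The constants may depend on $a$.
\end{cor}

\begin{proof}
If $r\sim\gamma\sqrt{\log N/\log\log N}$, then $N^{2/(r(r+1))}=(\log N)^{2/\gamma^2+o(1)}$ and $r^2=(\log N)^{1+o(1)}$. Theorem~\ref{th:low} exceeds the budget for small $\gamma$, and Theorem~\ref{th:up} meets it for large $\gamma$.

The randomized upper bound is Theorem~\ref{th:rup}. For the lower bound, let $r$ be the largest integer with $2^r\le\log N/(\log\log N)^2$, and put $x=(N/(3\cdot40^r))^{1/(2^r-1)}$. Then $x$ exceeds every fixed power of $\log N$, whereas $40^r\le(\log N)^6$. Theorem~\ref{th:rlow} with $K=\lfloor x\rfloor$ requires $(1-o(1))\,xN/(3\cdot40^r)$ evaluations, which is more than the budget.
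\end{proof}

For $r=1$ and $r=2$, Theorems~\ref{th:rlow} and~\ref{th:up} have the same exponent, so randomization gains at most a constant factor. We have not determined the randomized exponent for $r\ge3$. The lower bounds concern algorithms that must handle every concave cost. They use piecewise linear costs and widely separated scales, and they say nothing about a cost known in advance, such as $\sqrt x$.

\begin{thebibliography}{99}
\bibitem{Aggarwal} A.~Aggarwal, A.~Bar-Noy, S.~Khuller, D.~Kravets and B.~Schieber, Efficient minimum cost matching and transportation using the quadrangle inequality, \emph{J. Algorithms} 19 (1995), 116--143.
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor and R.~Wilber, Geometric applications of a matrix-searching algorithm, \emph{Algorithmica} 2 (1987), 195--208.
\bibitem{BEH} T.~Bernholt, F.~Eisenbrand and T.~Hofmeister, Constrained Minkowski sums: a geometric framework for solving interval problems in computational biology efficiently, \emph{Discrete Comput. Geom.} 42 (2009), 22--36.
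\bibitem{Buklei} G.~Buklei, Transitions in optimal matchings with concave costs on the line, arXiv:2611.37875.
\bibitem{BY} S.~R. Buss and P.~N. Yianilos, Linear and $O(n\log n)$ time minimum-cost matching algorithms for quasi-convex tours, \emph{SIAM J. Comput.} 27 (1998), 170--201.
\bibitem{DSS1} J.~Delon, J.~Salomon and A.~Sobolevski, Local matching indicators for transport with concave costs, arXiv:0912.0179.
\bibitem{DSS2} J.~Delon, J.~Salomon and A.~Sobolevski, Local matching indicators for transport problems with concave costs, \emph{SIAM J. Discrete Math.} 26 (2012), 801--827.
\bibitem{DSS3} J.~Delon, J.~Salomon and A.~Sobolevski, Minimum-weight perfect matching for non-intrinsic distances on the line, arXiv:1102.1558.
\bibitem{Ding} X.~Ding, Optimal deterministic parallel search in totally monotone matrices, arXiv:2612.46010.
\bibitem{HH} R.~H\"aggkvist and P.~Hell, Sorting and merging in rounds, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 465--473.
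\bibitem{He} X.~He, An efficient parallel algorithm for finding minimum weight matching for points on a convex polygon, \emph{Inform. Process. Lett.} 37 (1991), 111--116.
\bibitem{McCann} R.~J. McCann, Exact solutions to the transportation problem on the line, \emph{Proc. R. Soc. Lond. A} 455 (1999), 1341--1380.
\bibitem{RV} R.~Raman and U.~Vishkin, Optimal randomized parallel algorithms for computing the row maxima of a totally monotone matrix, \emph{Proc. 5th ACM--SIAM Symposium on Discrete Algorithms} (1994), 613--621.
\bibitem{Valiant} L.~G. Valiant, Parallelism in comparison problems, \emph{SIAM J. Comput.} 4 (1975), 348--355.
\end{thebibliography}

\end{document}
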